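# Summarizing a Nonnegative User-Item Matrix at Every List Length with One Grouping

Claude

*Autonomous unpublished manuscript*

Group Utility Maximization (GUM) splits the users of a user-item matrix into $k$ groups and describes each group by its top $l$ items. The best groups depend on $l$, so an analyst who asks for longer lists may be shown different groups. We study the worst-case factor of utility lost, on nonnegative matrices, when one grouping must serve all lengths $l\le L$. We determine this factor up to absolute constants for all $k,L\ge2$. For $k=(\ln L)^{\beta+o(1)}$ and $L\to\infty$, we also determine its leading term, except at the thresholds $\beta=2,\frac32,\frac43,\dots$ and at $\beta=1$. The leading term is $\frac14\ln L$ for $\beta>2$ and is $k$ for $\beta<1$. In between it is $\frac{\beta-1}{q\beta^2}\ln L$, where $q=\lfloor\beta/(\beta-1)\rfloor$, so the constant jumps infinitely many times. The nontrivial upper bounds come from a randomized algorithm, called Merge, which combines GUM solutions for the individual lengths into a single partition.

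CCS Concepts: • **Information systems** → **Summarization**; • **Theory of computation** → **Approximation algorithms analysis**.

Additional Key Words and Phrases: Group utility maximization, catalog segmentation, simultaneous approximation, random access codes

## 1 INTRODUCTION

Wang, Wang, Long and Miao [13] summarize a user-item matrix by $k$ user groups with $l$ items each, chosen to maximize the total utility of the selected entries. Such a summary reports which groups exist in the population and what each group likes. The parameter $l$ appears to control only the detail of the second report. However, it also affects the first.

### 1.1 Motivation

An analyst who has examined and named some groups would like to keep them while reading further down their item rankings. A service that displays lists of several lengths would likewise prefer to maintain one segmentation.

Table 1. A rating matrix whose best two groups depend on $l$.

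| | $m_1$ | $m_2$ | $m_3$ | $m_4$ | $m_5$ | $m_6$ | $m_7$ | $m_8$ |
|---|---|---|---|---|---|---|---|---|
| $r_1$ | 5 | 0 | 3 | 3 | 3 | 0 | 0 | 0 |
| $r_2$ | 5 | 0 | 0 | 0 | 0 | 3 | 3 | 3 |
| $r_3$ | 0 | 5 | 3 | 3 | 3 | 0 | 0 | 0 |
| $r_4$ | 0 | 5 | 0 | 0 | 0 | 3 | 3 | 3 |

**Example 1.** Take $k=2$ in Table 1. For $l=1,2,3$, the grouping $\{r_1,r_2\},\{r_3,r_4\}$ has utilities $20,26,32$, and the grouping $\{r_1,r_3\},\{r_2,r_4\}$ has utilities $12,24,36$. The first is the unique optimum for $l=1$ and the second is the unique optimum for $l=3$. Asking for two more items therefore separates every pair of users who were together. □

We ask: *how much utility must be given up if the groups may not depend on $l$?* We call the worst-case factor the *price of fixed groups*.

### 1.2 Contributions

All results concern nonnegative matrices.

1. (Sections 3 and 4) We define the price $\rho(k,L)$ and present the Merge algorithm. It forms groups in which a user can collect utility from the solutions for several different lengths.
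2. (Sections 5 and 6.1) We construct matching hard matrices and obtain the leading terms in the first two rows of Table 2. The result also covers extra groups. For example, let $k=(\ln L)^{\omega(1)}$ and let the fixed grouping use $\lceil k^a\rceil$ groups for a constant $a\ge1$. The price is then $(1+o(1))\ln L/(4\lfloor a\rfloor)$, so $k^{1.99}$ groups give the same leading term as $k$ groups.
3. (Section 6.2) For all $k,L\ge2$ we prove
$$\rho(k,L)=\Theta\left(\min\left\{k,\ \frac{\ln L}{\ln^2k}\,\ln^2\Big(2+\frac{k\ln^2k}{\ln L}\Big)\right\}\right).$$
Thus the factor $k$, which holds even without grouping, has the right order exactly when $\ln L=\Omega(k\ln^2k)$. We also prove the last row of Table 2.
4. (Section 6.3) The lower bounds hold for 0/1 matrices, provided the logarithm of the permitted number of groups is $L^{o(1)}$.

Table 2. The price for $k=(\ln L)^{\beta+o(1)}\ge2$ as $L\to\infty$.

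| Range of $\beta$ | $\rho(k,L)$, up to a factor $1+o(1)$ |
|---|---|
| $2<\beta\le\infty$ | $\frac14\ln L$ |
| $1+\frac1q<\beta<1+\frac1{q-1}$ for an integer $q\ge2$ | $\frac{\beta-1}{q\beta^2}\ln L$ |
| $0\le\beta<1$ | $k$ |

## 2 RELATED WORK

*Segmentation.* The GUM objective is that of the catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan [9]. It also appears in group formation under aggregate voting [4]. These works and [13] fix the list length. For one partition serving all lengths, we know of no earlier bound beyond the factor $k$ guaranteed by a single list.

*Cardinality robustness* asks for one solution whose best $l$ elements are nearly optimal for every $l$. Hassin and Rubinstein [8] introduced it for matchings. Later work allows a lottery over solutions [11], and Kobayashi and Takazawa [10] obtain logarithmic guarantees for lotteries in the knapsack problem. This is the closest question to ours. The weights in Section 3.2 form such a lottery after normalization. We find them by writing a concave function as a combination of the functions $\min\{z,b\}$, a device used by Goel and Estrin [7]. Our task requires a single partition that is good at all lengths at once, and its price depends on the number of groups.

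*Incremental maximization* [5] grows a solution one element at a time and admits constant competitive ratios under broad conditions. In our terms, it would keep the lists but let users switch between them. Our hard matrices borrow the power-law blocks of the Region Choosing instances in [5].

*Clustering* has been studied with nested partitions for all $k$ [3], and with top-$l$ norms of client costs [6]. Here $k$ is fixed, and the top-$l$ sum is taken over the items of each group.

*Random access codes* [1, 2] compress a word into a short message from which any letter can be guessed with good probability. We view a user's group labels at the different lengths as a word, and the fixed group as its message. Our random codebook follows the covering argument of rate-distortion theory [12]. In our setting the words have an arbitrary distribution, their weights vary with $l$, and one list of items must serve a whole group.

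## 3 PROBLEM STATEMENT

### 3.1 Definitions

Let $\mathcal D\in\mathbb R_{\ge0}^{N\times M}$ be nonzero, with rows $r_i$. As in [13], write $g(r_i,X)=\sum_{c\in X}r_{ic}$. For a set $S$ of users and a partition $P$ of all users, put
$$u_l(S)=\max_{|X|\le l}\sum_{i\in S}g(r_i,X),\qquad U(P,l)=\sum_{S\in P}u_l(S).$$
A maximizing $X$ is a *top-$l$ list* of $S$. The GUM optimum $f^*(k,l)$ is the maximum of $U(P,l)$ over partitions with at most $k$ groups. We write $u_l(i)=u_l(\{i\})$, $[k]=\{1,\dots,k\}$ and $\Lambda=\ln L$.

**Definition 1 (Price of fixed groups).** For $K\ge k\ge2$ and $L\ge2$, let
$$\operatorname{loss}(P)=\max_{1\le l\le L}\frac{f^*(k,l)}{U(P,l)},\qquad \rho_K(k,L)=\sup_{\mathcal D}\ \min_{|P|\le K}\operatorname{loss}(P).$$
The supremum ranges over matrices of all sizes. We write $\rho=\rho_k$. □

### 3.2 Properties

**Lemma 1.** *For every partition $P$:*

- *(a) $U(P,l)$ is nondecreasing in $l$, and $U(P,l)/l$ is nonincreasing.*
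- *(b) $U(P,l)\ge f^*(1,l)\ge u_l(S)$ for every set $S$ of users.*
- *(c) If $|P|\le k$ and $t\le ks$, then $U(P,s)/s\le kf^*(1,t)/t$.*

*Proof.* Each $u_l(S)$ is the sum of the $l$ largest of some nonnegative numbers, which gives (a). For (b), every group may use the overall top-$l$ list, and $u_l$ is monotone in $S$. For (c), the top-$s$ lists of the groups contain at most $ks$ items in total. Hence $U(P,s)\le f^*(1,ks)\le(ks/t)f^*(1,t)$. □

By (b), every partition has loss at most $k$. By (a), an optimal partition for $l=1$ has loss at most $L$. Thus $1\le\rho\le\min\{k,L\}$.

Until the end of Section 4, fix partitions $P_1,\dots,P_L$ with at most $k$ groups each, and let $F(l)=\max_bU(P_b,l)$. After replacing each $P_l$ by a maximizer, we have $U(P_l,l)=F(l)$. The function $F$ inherits (a) and (c). If the partitions are optimal, then $F(l)=f^*(k,l)$.

**Definition 2 (Cover).** Let $C_\varepsilon=1+2\ln(1/\varepsilon)$. Weights $\mu_1,\dots,\mu_L\in[0,1]$ *serve* a length $l$ if, for every $\varepsilon\in(0,1)$, some $B_l\subseteq[L]$ satisfies
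$$\sum_{b\in B_l}\mu_b\le C_\varepsilon,\qquad\sum_{b\in B_l}\mu_bU(P_b,l)\ge(1-2\varepsilon)F(l).\tag{1}$$
A length $l$ is *$\alpha$-hard* if $f^*(1,l)<F(l)/\alpha$. An *$\alpha$-cover* is a choice of weights that serves every $\alpha$-hard length. Its *mass* is $\sum_b\mu_b$. □

**Lemma 2.** *Let $1\le s\le t\le L$ be integers, and put*
$$\Delta=\ln\frac ts,\qquad \omega=\ln\frac{F(s)/s}{F(t)/t}\in[0,\Delta].$$
*All lengths in $[s,t]$ can be served by weights supported on $[s,t]$ with mass at most $1+\omega(1-\omega/\Delta)$. For $s=t$ this bound is read as $1$.*

*Proof.* Let $H$ be the upper concave envelope of $(0,0)$ and the points $(b,F(b))$, $s\le b\le t$, extended as a constant beyond $t$. By Lemma 1(a), $H$ is nondecreasing and concave, with $H(s)=F(s)$ and $H(t)=F(t)$. Let $\xi_b\ge0$ be the drop in its slope at the integer $b\in[s,t]$. Then
$$H(z)=\sum_b\xi_b\min\{z,b\},$$
and $H(b)=F(b)$ whenever $\xi_b>0$. Set $\mu_b=b\xi_b/H(b)$. Lemma 1(a) gives
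$$\mu_bU(P_b,l)\ge\xi_b\min\{l,b\}.\tag{2}$$

The function $\eta(z)=zH'(z)/H(z)$ takes values in $[0,1]$. It drops by $\mu_b$ at $b$, and on each linear piece of $H$ it satisfies $z\eta'=\eta(1-\eta)$. Hence, for integers $s\le s'\le t'\le t$,
$$\sum_{b=s'}^{t'}\mu_b\le1+\int_{s'}^{t'}\eta(1-\eta)\frac{dz}z.\tag{3}$$
In particular $\mu_b\le1$. Since $\int_s^t(1-\eta)\,dz/z=\omega$, Jensen's inequality and (3) give the bound on the mass.

Now fix $l\in[s,t]$ and $\varepsilon$. Let $s'$ be the least integer in $[s,l]$ with $H(s')\ge\varepsilon H(l)$. Let $t'$ be the largest integer in $[l,t]$ with $H(t')/t'\ge\varepsilon H(l)/l$. Take $B_l=\{s',\dots,t'\}$. By (3), its mass is at most
$$1+\int_{s'}^l\eta\,\frac{dz}z+\int_l^{t'}(1-\eta)\frac{dz}z\le C_\varepsilon.$$
If $s'>s$, then $\sum_{b<s'}\xi_bb\le H(s'-1)<\varepsilon H(l)$. If $t'<t$, then $\sum_{b>t'}\xi_bl\le lH(t'+1)/(t'+1)<\varepsilon H(l)$. Summing (2) over $B_l$ therefore gives at least $(1-2\varepsilon)H(l)$. Since $H(l)\ge F(l)$ and the sum is nonnegative, (1) follows. □

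When $\alpha$ is close to $k$, the function $F$ must grow almost linearly just below a hard length. This allows a lighter cover.

**Lemma 3.** *For every $\alpha$ there is an $\alpha$-cover of mass at most $1+\Lambda/4$. If $\sqrt k\le\alpha\le k$, there is one of mass at most*
$$\Big(1+\frac\Lambda{\ln k}\Big)\Big(1+\frac{\ln\alpha\cdot\ln(k/\alpha)}{\ln k}\Big).$$

*Proof.* For the first claim, apply Lemma 2 to $[1,L]$.

For the second, take the largest hard length $t$, put $s=\lceil t/k\rceil$, and apply Lemma 2 to $[s,t]$. Repeat with the hard lengths below $s$. The intervals are disjoint, and each right endpoint is less than $1/k$ times the previous one. So there are at most $1+\Lambda/\ln k$ intervals.

In each interval $\Delta\le\ln k$. Lemma 1(c) and the hardness of $t$ give $F(s)/s<(k/\alpha)F(t)/t$, so $\omega\le\ln(k/\alpha)\le\frac12\ln k$. Therefore
$$\omega\Big(1-\frac\omega\Delta\Big)\le\omega\Big(1-\frac\omega{\ln k}\Big)\le\frac{\ln(k/\alpha)\ln\alpha}{\ln k}.\qquad\square$$

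## 4 MERGE ALGORITHM

Merge represents most of its groups by random codewords. A codeword names one group of $P_b$ for each of a sparse set of lengths $b$. A user who belongs to exactly $q$ of the named groups may join it. Sparsity ensures that the named groups rarely compete for the same list.

The parameters are $\varepsilon\in(0,1/10)$, a mass bound $T$ and an integer $q\ge1$. Put
$$\chi=\frac\varepsilon{C_\varepsilon},\qquad p=\frac{\chi T}k,\qquad\alpha=\frac T{(1-8\varepsilon)q},\qquad h=\lceil\ln^2\Lambda\rceil.$$

---

**Algorithm 1: Merge**

**Input:** $\mathcal D$, partitions $P_1,\dots,P_L$, group budget $K$, and an $\alpha$-cover $\mu$ of mass at most $T$.

**Output:** a partition $P$.

1. **Preparation.** Add dummy indices $b$, each of weight at most $1$, until the mass is exactly $T$. Let $x_b(i)\in[k]$ be the label of user $i$'s group in $P_b$, with $x_b(i)=1$ for dummy $b$. Let $G$ consist of the least $\alpha$-hard length in each interval $[(1+\varepsilon)^j,(1+\varepsilon)^{j+1})$ that contains one.
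2. **Reserve step.** Fill a $|G|\times h$ array one row at a time. Row $l$ receives the $h$ users with the largest $u_l(i)$ among those not yet placed; append zero users if necessary. Cut each column into $\lceil|G|/\lceil\sqrt\Lambda\rceil\rceil$ groups of size at most $\lceil\sqrt\Lambda\rceil$. These users and groups are *reserved*.
3. **Codebook step.** Draw $n=\lfloor K/2\rfloor$ independent codewords $c$. Independently for each index $b$, the letter $c_b$ is uniform in $[k]$ with probability $\chi\mu_b$ and is blank otherwise. User $i$ *fits* $c$ if $c_b=x_b(i)$ for exactly $q$ indices. Let $\varphi$ be the probability of fitting, which is the same for all users, and put $\nu=n\varphi$. A user who fits more than $(1+\varepsilon)\nu$ codewords is *overloaded*.
4. **Assignment step.** Independently, each user who is neither reserved nor overloaded joins at most one codeword. Each codeword that the user fits is chosen with probability $1/((1+\varepsilon)\nu)$.
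5. **Return** the reserved groups, one group for each codeword, and one group of all remaining users.

---

### 4.1 Approximation Factor

We use the standard Chernoff bounds. Let $Z$ be a sum of independent variables in $[0,w]$, let $0<\varepsilon\le1$, and let $\zeta\ge\mathbb EZ$. Then
$$\Pr[Z<(1-\varepsilon)\mathbb EZ]\le e^{-\varepsilon^2\mathbb EZ/(2w)},\qquad\Pr[Z>(1+\varepsilon)\zeta]\le e^{-\varepsilon^2\zeta/(3w)}.$$

**Theorem 1.** *Fix $\varepsilon$. Let $L\to\infty$, and let $k,K,T,q$ vary so that*
$$\min\{\alpha,K\}\ge\Lambda^{2/3},\qquad(p+q)^2=o(T),\qquad\frac{Ke^{-p}p^q}{q!\,\ln\Lambda}\to\infty.\tag{4}$$
*With probability $1-o(1)$, uniformly over its inputs, Merge returns a partition $P$ with at most $K$ groups such that $U(P,l)\ge F(l)/((1+\varepsilon)\alpha)$ for every $l\le L$.*

*Proof.* Since $|G|=O(\Lambda)$, the number of groups is at most $O(\sqrt\Lambda\ln^2\Lambda)+K/2+1$, which is at most $K$ for large $L$.

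A length that is not hard satisfies the claim by Lemma 1(b). Every hard length $l'$ has some $l\in G$ with $l\le l'\le(1+\varepsilon)l$. By Lemma 1(a) and a union bound, it suffices to fix $l\in G$ and prove that
$$U(P,l)\ge\tau:=F(l)/\alpha$$
fails with probability $o(1/\Lambda)$.

*Step 1: reserved users.* If the reserved groups have total utility at least $\tau$ at length $l$, we are done. Suppose they do not. The $h$ users in row $l$ lie in different groups, so their values $u_l(i)$ sum to less than $\tau$. Hence every unreserved user has $u_l(i)<\tau/h$. Each reserved group has at most $\lceil\sqrt\Lambda\rceil$ members, so
$$\sum_{i\text{ reserved}}u_l(i)\le\lceil\sqrt\Lambda\rceil\,\tau=o(F(l)).\tag{5}$$

*Step 2: agreement probabilities.* A user agrees with a codeword at the indices $b$ independently, with probabilities $p_b=\chi\mu_b/k\le p/T$. Consider a set of indices of mass $T-O(1)$, on which the $p_b$ sum to $p'=p(1-O(1/T))$. For $0\le j\le q$,
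$$\Pr[\text{exactly }j\text{ agreements in this set}]=(1+o(1))\,e^{-p}p^j/j!.\tag{6}$$
Indeed, the probability equals $\prod_b(1-p_b)$ times the $j$th elementary symmetric polynomial in the numbers $p_b/(1-p_b)$. The product is $\exp(-p+O((p+p^2)/T))$. Removing the denominators changes the polynomial by a factor $\exp(O(qp/T))$. The resulting polynomial is $(1-O(q^2/T))(p')^j/j!$, as one sees by expanding $(p')^j$ and bounding the terms with a repeated index. By (4), all these errors tend to zero. In particular, $\varphi=(1+o(1))e^{-p}p^q/q!$.

*Step 3: the value of a codeword.* Take $B_l$ as in (1), and let $X_{b,y}$ be a top-$l$ list of group $y$ of $P_b$. For an unreserved user $i$, define $v(i,c)=g(r_i,X_{b,c_b})$ if

- $b$ is the only index of $B_l$ at which $c$ is not blank,
- $c_b=x_b(i)$, and
- $i$ fits $c$.

Otherwise let $v(i,c)=0$. For a given $c$, all users are evaluated on the same list. Since $l$ is hard, $\sum_iv(i,c)\le f^*(1,l)<\tau$.

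For given $i$ and $b\in B_l$, the three conditions amount to three independent events. The user agrees at $b$, which has probability $\chi\mu_b/k$. The rest of $B_l$ is blank, which has probability at least $1-\chi C_\varepsilon=1-\varepsilon$. Finally, there are exactly $q-1$ agreements outside $B_l$. By (6), the joint probability is at least $(1-\varepsilon-o(1))\mu_bq\varphi/T$.

Let $V$ be the sum of $v(i,c)$ over all unreserved users and all $n$ codewords. Using (1) and (5), for large $L$ we get
$$W:=\mathbb EV\ge(1-4\varepsilon)\frac{\nu qF(l)}T=\frac{1-4\varepsilon}{1-8\varepsilon}\,\nu\tau.\tag{7}$$

*Step 4: concentration of the codebook.* The codewords contribute independent terms in $[0,\tau]$ to $V$. So $V\ge(1-\varepsilon)W$ except with probability $e^{-\varepsilon^2\nu/2}$.

Fix a codeword $c$. For large $L$, an overloaded user fits more than $(1+\varepsilon/2)\nu$ of the other codewords. This event is independent of $c$ and has probability at most $e^{-\varepsilon^2\nu/12}$. Overloaded users therefore contribute at most $We^{-\varepsilon^2\nu/12}$ to $V$ in expectation. By Markov's inequality, they contribute at most $\varepsilon W$ except with probability $\varepsilon^{-1}e^{-\varepsilon^2\nu/12}$.

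*Step 5: assignment.* Fix a codebook for which both conclusions of Step 4 hold. Let $Z$ be the sum of $v(i,c)$ over the pairs in which $i$ joins $c$. Then $U(P,l)\ge Z$, and by (7),
$$\mathbb EZ\ge\frac{(1-2\varepsilon)W}{(1+\varepsilon)\nu}\ge\frac{1-7\varepsilon}{1-8\varepsilon}\,\tau\ge\frac\tau{1-\varepsilon}.$$
By Step 1, the users contribute independent terms in $[0,\tau/h]$. Hence $Z\ge\tau$ except with probability $e^{-\varepsilon^2h/2}$.

Both $\nu/\ln\Lambda$ and $h/\ln\Lambda$ tend to infinity, so each failure probability is $o(1/\Lambda)$. □

### 4.2 Implementation

Given the partitions $P_b$, a cover is computed from concave envelopes. In all our applications $T=O(\Lambda)$, and Merge then uses a number of arithmetic operations polynomial in $N,M,K,L$.

Theorem 1 does not require the input partitions to be optimal. The Greedy algorithm attains at least $(1-1/e)f^*(k,l)$ on nonnegative matrices [13, Theorem 4], although its running time is exponential in $l$. Using its outputs multiplies our upper bounds by at most $e/(e-1)$. With the outputs of the $k$-max heuristic of [13], the guarantee holds relative to the utilities that the heuristic found.

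## 5 HARD MATRICES

Choose $\sigma\in[1/2,1)$ and $\delta>0$ with $\delta=o(\Lambda)$. Let $B$ be the set of integers $b$ with $\Lambda\le e^{\delta b}\le L$, and put
$$l_b=\lceil e^{\delta b}\rceil\le L,\qquad m=|B|=(1+o(1))\Lambda/\delta.$$
The items form disjoint blocks $I_{b,y}$ of size $l_b$, for $b\in B$ and $y\in[k]$. There is one user for each word $x\in[k]^B$. For every $b$, this user gives the score $l_b^{\sigma-1}$ to each item of $I_{b,x_b}$. All other scores are $0$. Grouping the users by $x_b$ shows that $f^*(k,l_b)\ge Nl_b^\sigma$.

Let $P$ be any partition with at most $K$ groups, and let $X_{j,a}$ be a top-$l_a$ list of its $j$th group. Define
$$\psi_{j,b}(y)=\sum_{a\in B}\frac{l_b^{\sigma-1}}{l_a^\sigma}\,|X_{j,a}\cap I_{b,y}|,\qquad\Gamma=\mathbb E_x\max_j\sum_{b\in B}\psi_{j,b}(x_b),$$
where $x$ is uniform in $[k]^B$.

**Lemma 4.** *We have $\operatorname{loss}(P)\ge m/\Gamma$. Moreover, the values of $\psi_{j,b}$ at any $t$ distinct labels sum to at most $At^{1-\sigma}$, where*
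$$A=\Big(1+\frac1\Lambda\Big)\Big(2+\frac1{\delta\sigma(1-\sigma)}\Big).$$

*Proof.* Let $j(x)$ be the group of user $x$. Then
$$\frac m{\operatorname{loss}(P)}\le\sum_{a\in B}\frac{U(P,l_a)}{Nl_a^\sigma}=\mathbb E_x\sum_b\psi_{j(x),b}(x_b)\le\Gamma.$$
For the second claim, the $t$ blocks contain $z=tl_b$ items. The sum in question is therefore at most
$$\sum_a\frac{l_b^{\sigma-1}}{l_a^\sigma}\min\{l_a,z\}=t^{1-\sigma}\sum_a\min\{(l_a/z)^{1-\sigma},(z/l_a)^\sigma\}.$$
Replacing $l_a$ by $e^{\delta a}$ changes each term by a factor of at most $1+1/\Lambda$. What remains is bounded by two geometric series, with first terms at most $1$ and ratios $e^{-\delta(1-\sigma)}$ and $e^{-\delta\sigma}$. The inequality $1/(1-e^{-w})\le1+1/w$ finishes the proof. □

We also need a standard maximal inequality. Suppose that each of $Z_1,\dots,Z_K$ is a sum of independent variables in $[0,w]$ and has mean at most $\zeta$. The $Z_j$ may depend on one another. For every $\lambda>0$,
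$$\mathbb E\max_jZ_j\le\frac{w\ln K+(e^\lambda-1)\zeta}\lambda.\tag{8}$$
This follows by summing $\mathbb Ee^{\lambda Z_j/w}\le\exp((e^\lambda-1)\zeta/w)$ over $j$ and applying Jensen's inequality.

## 6 EVALUATION OF THE PRICE

We now compare Merge, run on optimal partitions, with the matrices of Section 5.

### 6.1 The Leading Constant

**Theorem 2.** *Let $L\to\infty$, $K\ge k$ and $\ln\Lambda/\ln k\to\gamma\in[0,1)$. Put $\theta=\max\{\gamma,1/2\}$ and fix an integer $q\ge1$.*

- *(i) If $K(\Lambda/k)^q/\ln\Lambda\to\infty$, then $\rho_K(k,L)\le(\theta(1-\theta)/q+o(1))\Lambda$.*
- *(ii) If $K(\Lambda/k)^{q+1}\to0$, then $\rho_K(k,L)\ge(\theta(1-\theta)/q-o(1))\Lambda$.*

*Proof.* (i) Fix $\varepsilon$ and take $T=(1+\varepsilon)\theta(1-\theta)\Lambda$, so that $\alpha=\Theta(\Lambda)$. If $\gamma\le1/2$, the first bound of Lemma 3 is at most $T$ for large $L$. If $\gamma>1/2$, then $\alpha=k^{\gamma+o(1)}$, and the second bound is $(\gamma(1-\gamma)+o(1))\Lambda\le T$. In both cases the required cover exists.

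Eventually $K\ge\Lambda$, and $p=\Theta(\Lambda/k)\to0$. With the hypothesis of (i), this gives (4). Theorem 1 yields a partition of loss at most
$$\frac{(1+\varepsilon)^2}{1-8\varepsilon}\cdot\frac{\theta(1-\theta)}q\,\Lambda.$$
Let $\varepsilon\to0$.

(ii) Use Section 5 with fixed $\sigma\in(\theta,1)$ and fixed $\delta>0$. Note that $k\to\infty$, $m=k^{\gamma+o(1)}$, and eventually $K\le k^{q+1}$.

Order the labels by nonincreasing $\psi_{j,b}$, and let $R_{j,b}$ be the rank of $x_b$. For each $j$, these ranks are independent and uniform in $[k]$. Lemma 4 gives $\psi_{j,b}(x_b)\le AR_{j,b}^{-\sigma}$.

Let $Y_j(t)$ be the number of $b$ with $R_{j,b}\le t$. For all integers $Y,s\ge0$ we have $Y\le s+\binom Y{s+1}$. Hence
$$\mathbb E\max_jY_j(t)\le s+K(mt/k)^{s+1}.\tag{9}$$
Fix $t_0\ge1$ and put $t_1=k^{(1-\gamma)/2}$. Then
$$\sum_bR_{j,b}^{-\sigma}\le Y_j(t_0)+t_0^{-\sigma}Y_j(t_1)+Z_j,\qquad Z_j=\sum_{b:\,R_{j,b}>t_1}R_{j,b}^{-\sigma}.$$
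We bound the expected maximum of each term.

- By (9) with $s=q$ and the hypothesis of (ii), $\mathbb E\max_jY_j(t_0)\le q+o(1)$.
- Let $q'=\lceil2(q+1)/(1-\gamma)\rceil$. Since $mt_1/k=k^{-(1-\gamma)/2+o(1)}$, inequality (9) gives $\mathbb E\max_jY_j(t_1)\le q'+o(1)$.
- We have $\mathbb EZ_j\le mk^{-\sigma}/(1-\sigma)=o(1)$, because $\sigma>\gamma$. By (8) with $w=t_1^{-\sigma}$ and $\lambda=1$, we get $\mathbb E\max_jZ_j=o(1)$.

Thus $\Gamma\le A(q+q't_0^{-\sigma}+o(1))$, uniformly in $P$. By Lemma 4,
$$\liminf\frac{\rho_K(k,L)}\Lambda\ge\Big(2\delta+\frac1{\sigma(1-\sigma)}\Big)^{-1}\big(q+q't_0^{-\sigma}\big)^{-1}.$$
Let $t_0\to\infty$, $\delta\to0$ and $\sigma\to\theta$. □

For $K=k=\Lambda^{\beta+o(1)}$ with $\beta>1$, we have $\gamma=1/\beta$ and $K(\Lambda/k)^q=\Lambda^{\beta-q(\beta-1)+o(1)}$. This gives the first two rows of Table 2 for finite $\beta$. Taking $\gamma=0$, $K=\lceil k^a\rceil$ and $q=\lfloor a\rfloor$ gives the claim about extra groups, and $a=1$ gives the case $\beta=\infty$.

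The jumps are narrow. For instance, let $K=k=\Lambda^{2+o(1)}$. The leading constant is $1/4$ if $k/\Lambda^2\to\infty$, and it is $1/8$ if $k=o(\Lambda^2/\ln\Lambda)$.

### 6.2 All Values of $k$ and $L$

**Theorem 3.** *For $k,L\ge2$, put*
$$\kappa=\frac{k\ln^2k}\Lambda,\qquad d=\ln(2+\kappa),\qquad\Psi=\min\Big\{k,\frac{\Lambda d^2}{\ln^2k}\Big\}.$$
*Then $\rho(k,L)=\Theta(\Psi)$, with absolute constants. If $\kappa\to0$, then $\rho(k,L)=(1-o(1))k$.*

*Proof.* For the first claim, it suffices to show that every sequence of pairs $(k,L)$ has a subsequence on which $\rho=\Theta(\Psi)$. Every sequence has a subsequence in one of the following cases.

*Case 1: $k$ is bounded, or $k\to\infty$ and $L$ is bounded.* Here $\Psi=\Theta(1)$ and $1\le\rho\le\min\{k,L\}$.

*Case 2: $L\to\infty$ and $\kappa$ is bounded.* Here $\Psi=k\min\{1,d^2/\kappa\}=\Theta(k)$ and $\rho\le k$. For the lower bound, fix $\varepsilon\in(0,1]$. Use Section 5 with $\sigma=1/2$ and $\delta=2\ln(1+k/\varepsilon)=o(\Lambda)$.

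The terms with $a\ne b$ in $\psi_{j,b}(y)$ sum to at most $2(1+1/\Lambda)/(e^{\delta/2}-1)\le3\varepsilon/k$. The term with $a=b$ lies in $[0,1]$, and its average over $y$ is at most $1/k$. Applying (8) with $\lambda=\varepsilon$ to these latter terms gives
$$\frac\Gamma m\le\frac{1+4\varepsilon}k+\frac{\ln k}{\varepsilon m}=\frac{1+4\varepsilon+O_\varepsilon(\kappa)}k.$$
So $\rho=\Omega(k)$. The condition $\kappa\to0$ forces $L\to\infty$, so letting $\varepsilon\to0$ also proves the second claim.

In the remaining cases $k,L,\kappa\to\infty$. Then $\Lambda\le k\ln^2k$ eventually, and we may assume that $\ln\Lambda/\ln k\to\gamma\le1$.

*Case 3: $\gamma<1$.* Here $d=(1-\gamma+o(1))\ln k$, so $\Psi=\Theta(\Lambda)$. Apply Theorem 2(i) with $q=1$ and Theorem 2(ii) with $q=\lceil1/(1-\gamma)\rceil$.

*Case 4: $\gamma=1$.* Now $d\to\infty$, $d=o(\ln k)$, and
$$\Psi=\Lambda d^2/\ln^2k=(1+o(1))\,kd^2e^{-d}.$$

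For the upper bound, run Merge with
$$\varepsilon=\frac1{16},\qquad T=\frac{2\Lambda d}{\ln k},\qquad q=\Big\lfloor\frac{\ln k}{4d}\Big\rfloor.$$
Then $\alpha=2T/q=(16+o(1))\Psi$. Eventually $\sqrt k\le\alpha\le k$ and $\ln(k/\alpha)\le d$. Lemma 3 therefore gives a cover of mass at most $(1+\Lambda/\ln k)(1+d)\le T$.

Since $p/q=\chi\alpha/(2k)=\Theta(d^2e^{-d})$, eventually $qe^{-d}\le p\le q$. Hence
$$e^{-p}p^q/q!\ge e^{-q}(p/q)^q\ge e^{-q(d+1)}\ge k^{-1/2}.$$
Moreover, $\alpha$, $k$ and $T$ are all $\Lambda^{1+o(1)}$, and $p+q\le\ln k$. So (4) holds, and Theorem 1 gives $\rho=O(\Psi)$.

For the lower bound, use Section 5 with $\sigma=1-d/(2\ln k)$ and $\delta=(\ln k)/d$. Then $A=O(1)$ and $m=(1+o(1))\Lambda d/\ln k$. By Lemma 4 with $t=1$ and $t=k$, each $\psi_{j,b}(x_b)$ lies in $[0,A]$ and has mean at most $Ak^{-\sigma}=Ae^{d/2}/k$. The sum over $b$ thus has mean $O(de^{-d/2}\ln k)$. Inequality (8) with $\lambda=d/4$ gives $\Gamma=O((\ln k)/d)$. Every partition with at most $k$ groups therefore has loss at least $m/\Gamma=\Omega(\Psi)$. □

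### 6.3 Binary Matrices

The hard matrices use scores of many different sizes. The following corollary shows that binary feedback can be just as hard.

**Corollary 1.** *If $L\to\infty$ and $\ln K=L^{o(1)}$, the lower bounds of Theorems 2 and 3 hold for matrices with entries in $\{0,1\}$. For Theorem 3, take $K=k$.*

*Proof.* In Section 5, keep only the indices with $e^{\delta b}\ge(\Lambda\ln K)^2$. This changes $m$ by a factor $1+o(1)$. Draw a random user by choosing $x$ uniformly and replacing each score $w\in[0,1]$ by an independent bit of mean $w$. Grouping by $x_b$ still gives expected utility $l_b^\sigma$ per user at length $l_b$.

Fix any lists $X_{j,a}$ with $|X_{j,a}|\le l_a$, and let $r$ be the random row. Given $x$, the quantity $Z_j=\sum_al_a^{-\sigma}g(r,X_{j,a})$ has mean $\sum_b\psi_{j,b}(x_b)$. It is a sum of independent terms, one for each item, each at most $\sum_al_a^{-\sigma}\le A/(\Lambda\ln K)$.

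Apply (8) conditionally on $x$, with $\lambda=\Lambda^{-1/2}$. Since $A=O(1)$ in every application above, we get $\mathbb E\max_jZ_j\le(1+o(1))\Gamma+o(1)$. Our upper bounds on $\Gamma$ used only the sizes of the lists and are bounded away from zero. They therefore change by a factor $1+o(1)$.

Finally, the distribution of $(x,r)$ has finite support and there are finitely many choices of lists. A matrix with suitably repeated rows approximates all these expectations arbitrarily well. The first part of Lemma 4 then applies with $\mathbb E\max_jZ_j$ in place of $\Gamma$. □

### 6.4 Summary

Two quantities determine the constant in Theorem 2. The first is the mass $\theta(1-\theta)\ln L$ needed to cover the lengths at which grouping matters. The second is the number $q$ of lengths at which a user's fixed group can reproduce that user's optimal label. The price is their ratio, and it jumps because $q$ is an integer.

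## 7 CONCLUSION

For nonnegative matrices, we determined the cost of keeping the groups of a GUM summary fixed while its list length varies. The bounds are tight up to constants for all $k,L\ge2$, and tight to first order in the ranges of Table 2.

We have not determined the leading constant inside the windows left between the two conditions of Theorem 2, or at $\beta=1$ unless $k\ln^2k=o(\ln L)$. The results are also worst-case statements that matter mainly for long lists, and we report no experiments. The exact price for small $L$ and the loss on real rating data are left for future work.
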